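# ON CYCLES AND THE CONVERGENCE OF FIXED-STEP OPTIMIZATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We consider explicit gradient algorithms with constant coefficients, any finite memory and any number of gradient evaluations per iteration, subject to a linear stability assumption. We show that if such an algorithm has no cycle in any $R^n$ on a class of functions with given curvature bounds, then it has a stop (Lyapunov) function of one explicit form on every slightly smaller class. Estimates independent of the dimension follow: linear convergence for strongly convex functions, an $O(1/k)$ rate for convex functions with bounded level sets, and square summable gradients for nonconvex functions bounded from below. The margin cannot be removed. We construct an algorithm which converges on an entire class of smooth strongly convex functions in every $R^n$ and fails on that class in Hilbert space.*

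## INTRODUCTION

General convergence theorems, such as those of Polak [1] and Zangwill [2], require a stop function which improves at every iteration. When none can be found, they do not tell us whether the algorithm or the analysis is at fault. For gradient algorithms with constant coefficients, one can now search by semidefinite programming for convergence proofs of a prescribed form [3], [4], [5], [6]. One can also search for the simplest evidence of failure, a cycle [7]. Goujaud, Dieuleveut and Taylor [7] found that the two searches leave a gap, even for the heavy-ball method. They asked whether a continuous algorithm which converges on one function of a connected class, and diverges on another, must cycle on some function of the class.

The present paper answers this question for explicit fixed-step algorithms satisfying the stability assumption (5) below. On the classes $F^\circ$ defined in Section I, in which the Lipschitz bound on the gradient is strict, the answer is yes. Absence of cycles is then equivalent to convergence in the sense of [1], to the existence of a stop function of one universal form, and to a complexity bound valid in every dimension. This holds for strongly convex, convex and nonconvex problems. On the closed convex classes the answer is no, and convergence in every $R^n$ need not even imply convergence in Hilbert space.

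The closest earlier result is due to Kharitenko and Scherer [9]. In our terms, they treat one gradient evaluation per iteration in the strongly convex case. They prove that if no O'Shea–Zames–Falb multiplier exists, then the input-output gain is not bounded uniformly in the dimension. Their periodic signals satisfy the equations up to small errors, and exactly when a certain linear program has value zero. Stability in dimension one does not guarantee a multiplier [10]. Our main new tool is a closing theorem which produces exact cycles. It allows several evaluations of the same gradient map, and it covers the marginally stable dynamics of convex and nonconvex problems.

We borrow the averaging over time shifts from [8], [9] and the continuation argument from [11]. Our two main results have analogues for products of matrices, in the theorem of Berger and Wang [12] and in the failure of the finiteness conjecture [13].

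## I. PRELIMINARY RESULTS

All spaces are real Hilbert spaces. We denote by $F(\mu,L)$ the class of continuously differentiable functions $f$, defined on any such space, for which $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. We fix $L>0$ and $\mu<L$, where $\mu$ may have either sign.

(1) **Problem:** Given $f\in F(\mu,L)$ which is bounded from below, find $x$ such that $\nabla f(x)=0$.

A function bounded from below will be called an *objective*. For $0<\lambda<1$ we put

$$F_\lambda=\begin{cases}F(\mu,\ \mu+\lambda(L-\mu))&\text{if }\mu>0,\\ F(\lambda\mu,\ \lambda L)&\text{if }\mu\le0,\end{cases}\qquad F^\circ=\bigcup_{0<\lambda<1}F_\lambda. \tag{2}$$

For $\mu\ge0$, $F^\circ$ is the union of the classes $F(\mu,L')$ with $L'<L$.

(3) **Algorithm:** Suppose that real matrices $A,B,S,D$ are given, that each row of $A$ and of $S$ sums to one, and that $D$ is strictly lower triangular. Let a *state* $\xi=(x^1,\dots,x^s)$ be given.

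Step 1: For $i=1,\dots,p$, compute $y^i=\sum_rS_{ir}x^r-\sum_{j<i}D_{ij}\nabla f(y^j)$.

Step 2: Replace each $x^r$ by $\sum_tA_{rt}x^t-\sum_jB_{rj}\nabla f(y^j)$, and go to step 1.

This form includes the heavy-ball method, Nesterov's method with constant momentum, the extragradient method and explicit Runge–Kutta schemes. It includes periodic step size schedules if one period is counted as one iteration.

(4) **Definition:** The new state is denoted by $a(\xi)$. A *run* is a sequence $\xi_{k+1}=a(\xi_k)$ with arbitrary $\xi_0$. A state is *desirable* if it equals $(x,\dots,x)$ with $\nabla f(x)=0$. Such a state is fixed by $a$. A *cycle* is a periodic run, possibly of period one, whose states are not desirable.

(5) **Assumption:** If $\mu>0$, every run on the function $\mu x^2/2$ of one variable tends to zero. If $\mu\le0$, the eigenvalue $1$ of $A$ is algebraically simple, the other eigenvalues have modulus less than one, and the components of $b=B^T\pi$ have a positive sum. Here $A^T\pi=\pi$ and $\sum_r\pi_r=1$.

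For $\mu\le0$ we set $z=\sum_r\pi_rx^r$. For $\mu>0$ we let $z$ be the minimizer of $f$ and set $b=0$. In both cases we define

$$\eta=(x^r-z)_{r\le s},\qquad e(\xi)=\|\nabla f(z)\|^2+\|\eta\|^2,\qquad E(\xi)=f(z)-\inf f+\|\eta\|^2. \tag{6}$$

The function $e$ is continuous and vanishes exactly at the desirable states. Also, $e\le\max(2L,1)E$. Along a run we write $z_k,\eta_k,e_k,E_k$.

We now put the algorithm into a normal form. Let $\mu_+=\max(\mu,0)$ and write $f=h+\frac{\mu_+}2\|\cdot\|^2+\text{constant}$. Then $f\in F_\lambda$ means that $h\in F(-\sigma,\ell)$, where $\sigma=\lambda(\mu_+-\mu)$ and $\ell=\lambda(L-\mu_+)$. With $g^i_k=\nabla h(y^i_k)$, the algorithm becomes

$$z_{k+1}=z_k-\sum_jb_jg_k^j,\qquad \eta_{k+1}=\bar A\eta_k+\bar Bg_k,\qquad y_k^i=z_k+(\bar S\eta_k+\bar Dg_k)^i. \tag{7}$$

For $\mu\le0$, we have $\bar A=A-\mathbf 1\pi^T$, $\bar B=-(I-\mathbf 1\pi^T)B$, $\bar S=S$ and $\bar D=-D$. For $\mu>0$, substituting $\nabla f(y)=\mu y+\nabla h(y)$ in (3) gives (7) with $z=0$ and $\eta=\xi$, where $\bar A$ is the iteration matrix for $\mu x^2/2$. This agrees with (6) once the minimizer is translated to the origin.

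In both cases $\bar D$ is strictly lower triangular and $\bar A$ has spectral radius less than one. We call $h$ *normalized* if $h\ge0$ and, in the case $\mu>0$, $h(0)=0$. Every objective yields a normalized $h$ for which $e=\|\nabla h(z)\|^2+\|\eta\|^2$ and $E=h(z)+\|\eta\|^2$.

Outside Section II, $C$ denotes constants which depend only on the algorithm and the class. Since $\nabla h$ is Lipschitz continuous, induction on $i$ in (7) gives

$$\|g^i_k\|^2+\|y_k^i-z_k\|^2+|h(y^i_k)-h(z_k)|+|h(z_{k+1})-h(z_k)|+e_{k+1}\le Ce_k. \tag{8}$$

Next we recall an interpolation result (see [4], [14]). For $\sigma\ge0$ and $\ell>0$, put $\theta=\sigma/(\sigma+\ell)$, $\alpha=1/(2\sigma+2\ell)$, $\beta=\sigma\ell\alpha$, and

$$q(g,g',\Delta)=-\langle(1-\theta)g+\theta g',\Delta\rangle+\beta\|\Delta\|^2-\alpha\|g'-g\|^2. \tag{9}$$

(10) **Lemma:** Given a nonempty family of triples $(y,g,\varphi)$, there is an $h\in F(-\sigma,\ell)$ with $h(y)=\varphi$ and $\nabla h(y)=g$ for all of them if and only if every ordered pair of triples satisfies

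$$\varphi'-\varphi+q(g,g',y'-y)\ge0. \tag{11}$$

If the family is finite, $h$ may be chosen to tend to $+\infty$ as $\|y\|\to\infty$.

Proof: Adding $\frac\sigma2\|\cdot\|^2$ reduces the equivalence to the convex case with constant $\ell'=\sigma+\ell$. In that case (11) is the usual inequality for convex functions with Lipschitz gradient. Conversely, given convex data satisfying it, let

$$\Phi(w)=\sup\ \{\langle w,y\rangle-\varphi+\|w-g\|^2/2\ell'\},$$

the supremum being over the family. By (11), the supremum at $w=g$ is attained by the triple $(y,g,\varphi)$ itself, so $y\in\partial\Phi(g)$. Since $\Phi$ is closed and $(1/\ell')$-strongly convex, its conjugate belongs to $F(0,\ell')$ and interpolates the data. For a finite family, $\Phi^*(y)\ge\frac{\ell'}2\|y\|^2-O(1+\|y\|)$, which gives the last assertion. Q.E.D.

We can now state our main result.

(12) **Theorem:** Under assumption (5), the following statements about algorithm (3) are equivalent.

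(i) There is no cycle on any objective in $F^\circ$ defined on any $R^n$.

(ii) For every objective in $F^\circ$ defined on any $R^n$, every accumulation point of every run is desirable.

(iii) For each $\lambda\in(0,1)$ there are an $M>0$ and an integer $N\ge1$ such that, for every objective in $F_\lambda$ on any Hilbert space, the function

$$V(\xi_0)=\sum_{t=0}^{N-1}\Big[M\big(f(z_t)-\inf f\big)+\Big(\frac N2-t\Big)e_t\Big] \tag{13}$$

satisfies, at every state $\xi$,

$$V(\xi)\ge0,\qquad V(a(\xi))\le V(\xi)-e(\xi). \tag{14}$$

(iv) For each $\lambda\in(0,1)$ there is a $C$ such that every run on every objective in $F_\lambda$, on any Hilbert space, satisfies

$$\sum_{k=0}^\infty e_k\le CE_0. \tag{15}$$

(16) **Remark:** In $R^n$, (14) shows that $c=-V$ satisfies the hypotheses of Polak's theorem [1, theorem (17)]. Thus, for these algorithms on $F^\circ$, his sufficient condition is also necessary, and the stop function can be taken from the two-parameter family (13).

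The substance of the theorem is that (i) implies (iii). Its proof occupies the next two sections.

## II. A CLOSING THEOREM

Failure of our estimates will lead to a motion which looks the same at all times but need not be periodic. In this section we show that any enlargement of the class allows such a motion to be closed exactly.

(17) **Definition:** A *linear law* consists of a vector $b\in R^p$ and $p\times p$ matrices $K(t)$, $t\in Z$, which decay exponentially as $|t|\to\infty$. A *configuration* for this law is a family of triples $(y_k^i,g_k^i,\varphi_k^i)$, $i\le p$, $k\in Z$, with $g$ bounded, such that

$$y_k^i=z_k+u_k^i,\qquad u_k=\sum_tK(t)g_{k-t},\qquad z_{k+1}-z_k=d_k=-\sum_jb_jg^j_k. \tag{18}$$

It is *admissible* for $(\sigma,\ell)$ if it satisfies (11). It is *periodic* if the triples are periodic in $k$. It is *stationary* if $g_k^i=U^kg_0^i$ for an orthogonal operator $U$ and $\varphi^i_k=\varphi_i$ does not depend on $k$.

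We shall use the standard fact that every positive semidefinite matrix sequence $R_{ij}(m)$ is the correlation $\langle g_0^i,g_m^j\rangle$ of a stationary family.

(19) **Theorem:** Suppose that a stationary configuration is admissible for $(\sigma,\ell)$, and let $\kappa>1$. Then the same law has a periodic configuration, in a finite dimensional space, which is admissible for $(\kappa\sigma,\kappa\ell)$. Any finite set of the inner products $\langle g^i_k,g^j_l\rangle$ can be kept as close as we wish to the original values.

Proof: Let $q,\theta,\alpha,\beta$ refer to $(\kappa\sigma,\kappa\ell)$, and put

$$Q_{ij}(m)=\varphi_j-\varphi_i+q(g_0^i,g_m^j,y_m^j-y_0^i),\qquad \rho_{ij}(m)^2=\alpha\|g_m^j-g_0^i\|^2+\beta\|y_m^j-y_0^i\|^2.$$

A stationary configuration is admissible for $(\kappa\sigma,\kappa\ell)$ exactly when all $Q_{ij}(m)\ge0$. The enlargement has left $\theta$ unchanged, divided $\alpha$ by $\kappa$ and multiplied $\beta$ by $\kappa$. Hence

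$$Q_{ij}(m)\ge(1-1/\kappa)\,\rho_{ij}(m)^2. \tag{20}$$

The difficulty is that $\rho$ may vanish, and may be arbitrarily small at large lags $m$. We first isolate its zeros. We then taper the correlations to obtain uniform slack at all other lags, and finally make them periodic. Constants in this proof may depend on the given configuration.

*Part 1: Relabelling.* The number $\rho_{ij}(m)$ is the distance from $(i,0)$ to $(j,m)$ in a pseudometric invariant under time shifts. Call an index $i$ *periodic* if $\rho_{ii}(m)=0$ for some $m\ge1$, and *constant* if $\rho_{ii}(1)=0$.

We may group $P$ consecutive times into one, obtaining $pP$ indices. We may also shift the time of each index by a fixed amount. In either case the new variable $z$ differs from the old by a finite combination of neighbouring $g$'s, which can be absorbed in $K$. Thus the relabelled configurations are exactly the configurations of another linear law. The given one remains stationary, and periodicity and admissibility are unaffected.

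By grouping, we arrange that every periodic index is constant. If $i$ is not periodic and $\rho_{ij}(m)=0$, then $j$ is not periodic and $m$ is unique. This relation divides the nonperiodic indices into classes, and we shift the members of each class into alignment with one representative. After this, $\rho_{ij}(m)=0$ implies that $m=0$ or that $i$ and $j$ are both constant. We translate so that $z_0=0$.

*Part 2: Drift.* Let $\Pi$ be the orthogonal projection onto $\ker(U-I)$. By the mean ergodic theorem, $z_m/m\to\Pi d_0$ as $m\to\pm\infty$. We say that there is *drift* if $\Pi d_0\ne0$.

Drift is impossible when $\sigma=0$. In that case $Q_{ii}(m)=-\langle g_0^i,z_m\rangle+O(1)$ is nonnegative for both signs of $m$. Hence $\langle g_0^i,\Pi d_0\rangle=0$ for all $i$, and so $\|\Pi d_0\|^2=\langle d_0,\Pi d_0\rangle=0$. When there is drift we therefore have $\beta>0$. Each $\rho_{ij}(m)$ then grows linearly in $|m|$, and no index is constant.

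The triangle inequality gives

$$\rho_{ij}(t)+\rho_{ij}(t+1)\ge\max\{\rho_{ii}(1),\rho_{jj}(1)\}.$$

If the right side is zero, $\rho_{ij}$ does not depend on $t$. Hence, unless $\rho_{ij}\equiv0$, (20) gives a $\delta>0$ such that, for large $n$,

$$\sum_{t=0}^{n-1}Q_{ij}(\pm t)\ge\begin{cases}\delta n&\text{without drift,}\\ \delta n^3&\text{with drift.}\end{cases} \tag{21}$$

Let $H_0=\ker(U-I)$ if there is no drift, and $H_0=\{0\}$ otherwise. Let $H_1=H_0^\perp$. In both cases $z_m\in H_1$ for all $m$, and $g_0^i\in H_0$ for each constant index $i$.

*Part 3: Degenerate inequalities.* Call $(i,j,m)$ *degenerate* if $\rho_{ij}(m)=0$. Then $g_0^i=g_0^j=g_m^j$, and either $m=0$ or this vector lies in $H_0$. With $\chi_i=\varphi_i-\langle g_0^i,u_0^i\rangle$, it follows that

$$Q_{ij}(m)=\chi_j-\chi_i+\beta\|y_m^j-y_0^i\|^2. \tag{22}$$

The last term vanishes in the given configuration, so $\chi_j\ge\chi_i$.

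We shall twice replace the $H_1$-components of $g$ by another stationary family, in a space orthogonal to $H_0$. Each time, components which are equal at time zero remain equal, and zero components remain zero. We retain the $H_0$-components, define $y$ by (18), and define $\varphi_i$ so that $\chi_i$ is unchanged. Formula (22) then remains valid. The degenerate inequalities are therefore preserved, and we need consider only the others.

*Part 4: Tapering.* From now on $g$ and $u$ denote $H_1$-components. Fix $i,j$ and omit them from $Q$. We have

$$Q(m)=Q^0+q(g_0^i,\ g_m^j,\ z_m+u_m^j-u_0^i),$$

where $Q^0$ collects $\varphi_j-\varphi_i$ and the contribution of $H_0$. It does not depend on $m$.

Let $T$ be a large integer, and consider all windows $J$ of $T$ consecutive integers. In the direct sum of copies of $H_1$ indexed by these windows, let $\hat g_k^i$ have coordinate $T^{-1/2}g_k^i$ if $k\in J$, and $0$ otherwise. This family is stationary, with correlation

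$$\hat R_{ij}(m)=(1-|m|/T)_+\,\langle g_0^i,g_m^j\rangle.$$

The vector $\hat u_k^i$ given by (18) differs from the vector obtained by applying the same rule to $u_k^i$. The norms of the coordinates of this difference sum to at most $CT^{-1/2}$. Indeed, at most $2|t|$ windows contain exactly one of $k$ and $k-t$, and $\sum_t|t|\,\|K(t)\|<\infty$.

Let $m\ge0$, $n=\min(m,T)$ and $Z(n)=\max_{0\le t\le n}\|z_t\|$. Each coordinate of $\hat z_m$ has norm at most $T^{-1/2}Z(n)$. Hence neglecting the difference just described, and the resulting $O(1/T)$ change in the values $\varphi$, alters $\hat Q(m)$ by at most $C(1+Z(n))/T$. Here $C$ is independent of $m$ and $T$.

Apart from the factor $1/T$, the windows now contribute to $q$ as follows.

- The $T-n$ windows containing both $0$ and $m$ give $Q(m)-Q^0$ each.
- Those containing only $0$ give $X(t)=q(g_0^i,0,z_t-u_0^i)$, for $t=1,\dots,n$.
- By stationarity, those containing only $m$ give $Y(t)=q(0,g_t^j,z_t+u_t^j)$, for $t=0,\dots,n-1$.
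- The remaining windows give nonnegative amounts.

Expanding (9), we find

$$X(t)+Y(t)=Q(t)-Q^0+\beta\|z_t\|^2+r(t), \tag{23}$$

where

$$r(t)=(1-\theta)\langle g_0^i,u_t^j\rangle-\theta\langle u_0^i,g_t^j\rangle+2\beta\langle u_0^i,u_t^j\rangle-2\alpha\langle g_0^i,g_t^j\rangle .$$

Also, $X(n)-X(0)\ge-C(1+Z(n))$. Adding the contributions gives

$$\hat Q(m)\ge\Big(1-\frac nT\Big)Q(m)+\frac1T\Big[\sum_{t=0}^{n-1}\big(Q(t)+r(t)\big)-C\big(1+Z(n)\big)\Big]. \tag{24}$$

Without drift, $H_1$ contains no nonzero fixed vector of $U$, so $\sum_{t<n}r(t)$ and $Z(n)$ are $o(n)$. With drift, they are $O(n)$. By (21), the bracket tends to $+\infty$ with $n$, unless $\rho_{ij}\equiv0$.

Negative lags are treated by exchanging the two points. This replaces the first term of (9) by $\langle\theta g+(1-\theta)g',\Delta\rangle$, and changes only the coefficients in $r(t)$.

Thus there is an $m_0$, independent of $T$, such that $\hat Q(m)\ge1/T$ whenever $|m|\ge m_0$, $T\ge m_0$ and $\rho_{ij}\not\equiv0$. For the finitely many nondegenerate triples with $|m|<m_0$, we have $Q(m)>0$ by (20). Hence (24) gives $\hat Q(m)\ge1/T$ for them also when $T$ is large. We fix such a $T$.

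*Part 5: Periodization.* For a large integer $N$, put

$$R^N(m)=\sum_{l\in Z}\hat R(m+lN)-\frac1N\sum_{t\in Z}\hat R(t). \tag{25}$$

This samples the Fourier transform of $\hat R$ at the $N$-th roots of unity and deletes the zero frequency. Hence $R^N$ is the correlation of an $N$-periodic stationary family whose sum over a period is zero. The corresponding $z$ is periodic, and so we obtain a periodic configuration. Equal rows of $\hat R$ remain equal and zero rows remain zero, as required in Part 3.

To evaluate the new inequalities, write

$$\hat Q(m)=\beta\|\hat z_m\|^2+\Lambda(m)+\omega(m),\qquad\Lambda(m)=\langle v_0+v'_m,\hat z_m\rangle,$$

where $v=-(1-\theta)\hat g^i-2\beta\hat u^i$ and $v'=-\theta\hat g^j+2\beta\hat u^j$. The term $\omega(m)$ is a constant plus a combination of correlations at lag $m$. By stationarity,

$$\Lambda(m+1)-\Lambda(m)=\langle v_0,\hat d_m\rangle+\langle v'_{m+1},\hat d_0\rangle,\qquad \|\hat z_m\|^2=\sum_{|t|<|m|}(|m|-|t|)\langle\hat d_0,\hat d_t\rangle.$$

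All these correlations decay exponentially. Put $\zeta=\beta\sum_t\langle\hat d_0,\hat d_t\rangle\ge0$. Then

$$\hat Q(m)=\zeta|m|+c_\pm+o(1)\qquad(m\to\pm\infty),$$

where $c_+-c_-$ is the sum of all the increments of $\Lambda$.

Each correlation is transformed by the rule (25). For $|m|\le N/2$, the terms with $l\ne0$ are exponentially small in $N$. Consequently, uniformly for $|m|\le N/2$,

$$Q^N(m)=\hat Q(m)-\frac mN(c_+-c_-)-\frac{\zeta m^2}N+o(1)\qquad(N\to\infty). \tag{26}$$

Suppose that $\rho_{ij}\not\equiv0$. If $\zeta>0$, the right side is at least $\zeta|m|/2-C$. If $\zeta=0$, then $c_\pm\ge1/T$, and for large $|m|$ and $N$ the right side is within $1/2T$ of a convex combination of $c_+$ and $c_-$. In either case there is an $m_1$ such that $Q^N(m)>0$ for $m_1\le|m|\le N/2$ and all large $N$. For the finitely many nondegenerate triples with $|m|<m_1$, we have $Q^N(m)\to\hat Q(m)>0$.

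The periodic configuration is therefore admissible for large $N$. It contains finitely many vectors, so it lies in a finite dimensional space. Taking first $T$ and then $N$ large gives the assertion about inner products. Q.E.D.

## III. CONSTRUCTION OF THE STOP FUNCTION

In the next two lemmas we assume (5) and statement (i) of theorem (12). We fix $\lambda\in(0,1)$ and the corresponding $(\sigma,\ell)$.

(27) **Lemma:** There are positive constants $M$ and $C$ such that, for every normalized $h\in F(-\sigma,\ell)$, every run and every $N\ge1$,

$$\sum_{k=0}^Ne_k\le M\big(h(z_0)-h(z_N)\big)+C(e_0+e_N). \tag{28}$$

Proof: Write $\Delta=h(z_0)-h(z_N)$. It suffices to find $M$ such that

$$\sum_{k\le N}e_k\le M(\Delta_++e_0+e_N).$$

Indeed, when $\Delta<0$, this inequality and (8) bound $-\Delta$ by a multiple of $e_0+e_N$, and (28) follows.

Suppose that no such $M$ exists. Multiplying a run by $c>0$ and replacing $h$ by $c^2h(\cdot/c)$ preserves the class. We thus obtain a sequence of functions, runs and horizons with

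$$\sum_{k\le N}e_k=1,\qquad\Delta_++e_0+e_N\to0.$$

By (8), $e_t\to0$ and $e_{N+t}\to0$ for each fixed $t\ge0$.

Truncate the sequences $g_k$ and $\eta_k$ to $0\le k\le N$ and extend them by zero. Call the resulting square summable sequences $G$ and $W$, and let $U$ be the shift $(UG)_k=G_{k+1}$. By (7), $UW-\bar AW-\bar BG$ has nonzero entries only at $-1$ and $N$, and both tend to zero. Hence

$$W=\sum_{t\ge1}\bar A^{t-1}\bar B\,U^{-t}G+o(1).$$

The truncated sequence $(y_k^i-z_k)$ therefore equals $\sum_tK(t)U^{-t}G+o(1)$, where

$$K(0)=\bar D,\qquad K(t)=\bar S\bar A^{t-1}\bar B\quad(t\ge1),\qquad K(t)=0\quad(t<0).$$

Since $\|\nabla h(z_k)\|\le\|g_k^1\|+C\|y_k^1-z_k\|$, we also have $1\le C\|G\|^2+o(1)$.

By (8), we may pass to a subsequence along which

$$\langle G^i,U^mG^j\rangle\to R_{ij}(m),\qquad\sum_{k\le N}\big(h(y_k^i)-h(z_k)\big)\to\varphi_i,\qquad-\Delta\to\delta\ge0.$$

The sequence $R$ is positive semidefinite and nonzero. Realize it by a stationary family $g$, and define $y$ by (18) with $z_0=0$.

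Fix $i,j,m$. In each original run, sum (11) for the pair $(i,k)$, $(j,k+m)$ over $|m|\le k\le N+|m|$. The terms affected by truncation involve a time in $[0,2|m|]$ or in $[N,N+2|m|]$, and their effect tends to zero. The sum of $h(z_{k+m})-h(z_k)$ tends to $m\delta$. The limit family therefore satisfies

$$\varphi_j-\varphi_i+m\delta+q(g_0^i,g_m^j,y_m^j-y_0^i)\ge0. \tag{29}$$

If $\mu>0$, then $\delta=0$. If $\mu\le0$, choose $c$ with $c^2\sum_jb_j=\delta$. Append one real coordinate in which every $g_k^i$ equals $c$, and add the values of the linear function $x\mapsto cx$ at the corresponding points. These added data satisfy (11), and their values decrease by $\delta$ per iteration. This cancels the term $m\delta$. In all cases we have obtained a stationary configuration, admissible for $(\sigma,\ell)$, with $g\ne0$.

Choose $\kappa>1$ with $\kappa\lambda<1$. Theorem (19) and lemma (10) give a periodic configuration and an interpolating $\tilde h\in F(-\kappa\sigma,\kappa\ell)$ on some $R^n$. The function $f=\tilde h+\frac{\mu_+}2\|\cdot\|^2$ is an objective in $F^\circ$. Setting $\eta_k=\sum_{t\ge1}\bar A^{t-1}\bar Bg_{k-t}$ in (7), with $z=0$ if $\mu>0$, gives a periodic run on $f$.

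It remains to check that this run is not a desirable fixed point.

- If $\mu\le0$, the approximation in (19) keeps $g\ne0$, and $g$ is the gradient of $f$.
- If $\mu>0$ and $g_k$ is not constant in $k$, the approximation preserves this property.
- If $\mu>0$ and $g_k$ is constant, the stationary configuration is already periodic, and we use it unchanged. The original runs satisfy $\langle g_k^i,y_k^i\rangle\ge0$, because $h$ is convex and minimal at $0$. This inequality passes to the limit. Hence $\nabla f(y^i)=g^i+\mu y^i\ne0$ whenever $g^i\ne0$.

In each case we have a cycle, which contradicts (i). Q.E.D.

Because of the term $e_N$, inequality (28) does not yet exclude exponential growth. We exclude it by continuation.

(30) **Lemma:** There is a $C$ such that $\sum_ke_k\le CE_0$ for every run on every normalized $h\in F(-\sigma,\ell)$.

Proof: Let $s_N=\sum_{k\le N}e_k$. Since $h\ge0$, (28) gives $s_N\le C_1(E_0+e_N)$ for some $C_1>1$. With $\vartheta=1-1/C_1$, this yields $s_{N-1}\le\vartheta s_N+E_0$. Hence

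$$s_N\le\vartheta^ts_{N+t}+C_1E_0\qquad(t\ge0).$$

Every run with $\vartheta^ks_k\to0$ thus satisfies $\sum_ke_k\le C_1E_0$. By (8), it also satisfies $E_k\le C_2E_0$ for a fixed constant $C_2$.

For $\tau\in[0,1]$, let $\Gamma_n(\tau)$ be the supremum of $E_n$ over runs with $E_0\le1$ on normalized functions in $F(-\tau\sigma,\tau\ell)$. It is finite and nondecreasing in $\tau$. By scaling, $E_{k+n}\le\Gamma_n(\tau)E_k$ on this class.

We claim that $\Gamma_n$ is continuous. Let $\tau<\tau'$, and take $h$ in the class for $\tau'$, with $E_0\le1$. The function

$$h_1=(\tau/\tau')h+(1-\tau/\tau')h(z_0)$$

belongs to the class for $\tau$ and gives the same $E_0$. The difference $h-h_1$ vanishes at $z_0$. Its gradient has norm at most $\sqrt{2\ell(\tau'-\tau)}$ there, and has Lipschitz constant $O(\tau'-\tau)$. The first $n$ iterations stay within a bounded distance of $z_0$. Hence the two values of $E_n$ differ by $O(\sqrt{\tau'-\tau})$, uniformly in $h$, which proves the claim.

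Consider the set of $\tau$ for which $\vartheta^n\Gamma_n(\tau)<1$ for some $n\ge1$. It is open in $[0,1]$. It contains $0$, since for $\tau=0$ the function $h$ is constant and $\eta_n=\bar A^n\eta_0$.

For $\tau$ in this set, every run satisfies $\vartheta^ks_k\to0$, and hence $\Gamma_n(\tau)\le C_2$ for all $n$. Conversely, this last condition implies membership. The set is therefore also closed, and so it contains $1$. Q.E.D.

Proof of theorem (12): Assume (i). Choose an integer $N$ such that $N/2$ is at least the constant $C$ in (28), and define $V$ by (13). Then

$$V(\xi_0)-V(\xi_1)=M\big(h(z_0)-h(z_N)\big)+\frac N2(e_0+e_N)-\sum_{t=1}^Ne_t\ \ge\ e_0.$$

By lemma (30), $e_k\to0$, so $\liminf V(\xi_k)\ge0$. Since $V$ does not increase along the run, $V(\xi_0)\ge0$. This proves (iii).

If (iii) holds, then $\sum_ke_k\le V(\xi_0)$, and $V(\xi_0)\le CE_0$ by (8). This is (iv). If (iv) holds, then $e_k\to0$, and (ii) follows from the continuity of $e$. Finally, (ii) implies (i), because every state of a cycle is an accumulation point. Q.E.D.

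## IV. RATES OF CONVERGENCE AND SENSITIVITY

We shall now show that absence of cycles yields the usual rates and a tolerance for errors.

(31) **Corollary:** Suppose that (5) holds and that there is no cycle on any objective in $F^\circ$ defined on any $R^n$. Let $\lambda\in(0,1)$. The following estimates hold for all objectives in $F_\lambda$, with constants independent of the objective and the dimension.

(a) If $\mu>0$, then $e_k\le C\varrho^ke_0$ for some $\varrho<1$.

(b) If $\mu\le0$, then $\min_{t<k}\|\nabla f(z_t)\|^2\le CE_0/k$.

(c) Let $\mu=0$, let $x^*$ minimize $f$, and put $R=\sup_k\|z_k-x^*\|$. Then

$$f(z_k)-f(x^*)\le C(R^2+E_0)/k.$$

The number $R$ is finite if $f$ has bounded level sets. If all $b_j\ge0$, as is the case when $p=1$, then $R^2+E_0\le C\sum_r\|x_0^r-x^*\|^2$ without any condition on the level sets.

Proof: Write $V_k=V(\xi_k)$. By (14) and (8), $e_k\le V_k\le CE_k$. If $\mu>0$, then $E_k=e_k$, so $V_{k+1}\le(1-1/C)V_k$. This gives (a). Part (b) follows from (15).

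In (c), convexity gives $f(z_k)-f(x^*)\le R\sqrt{e_k}$. Since $e_k\le CE_0$, we obtain

$$V_k^2\le C(R^2+E_0)\,e_k\le C(R^2+E_0)(V_k-V_{k+1}).$$

Hence $V_k\le C(R^2+E_0)/k$. By (13) and (8),

$$MN\big(f(z_k)-f(x^*)\big)\le V_k+Ce_k\le CV_k.$$

This proves the rate. It also shows that $z_k$ remains in the level set $\{f\le f(x^*)+CE_0\}$.

If all $b_j\ge0$, then (7), (8) and $\langle g_k^j,y_k^j-x^*\rangle\ge0$ give

$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2+Ce_k.$$

The last assertion follows from (15) and the bound $E_0\le C\sum_r\|x_0^r-x^*\|^2$. Q.E.D.

(32) **Proposition:** Under the hypotheses of (31), there is an $\varepsilon>0$ such that (15), (31a) and (31b) remain valid, with other constants, when each gradient is computed with relative error at most $\varepsilon$.

Proof: For $\varepsilon\le1$, the computed state $\xi'$ satisfies $\|\xi'-a(\xi)\|\le C\varepsilon\sqrt{e(\xi)}$. The maps $a$ and $\sqrt e$ are Lipschitz continuous. Hence the exact runs from $\xi'$ and $a(\xi)$ stay within $C\varepsilon\sqrt{e(\xi)}$ of each other for $N$ iterations, with $e\le Ce(\xi)$ on both. Each term of (13) therefore changes by at most $C\varepsilon e(\xi)$. For small $\varepsilon$ we get $V(\xi')\le V(\xi)-e(\xi)/2$. Together with $e\le V\le CE$, this gives the three estimates. Q.E.D.

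For the heavy-ball method on smooth convex functions, the parameters for which we have neither a cycle nor a rate are now confined to the graph of a single function.

(33) **Corollary:** Consider $x_{k+1}=x_k+\nu(x_k-x_{k-1})-\gamma\nabla f(x_k)$, with $\gamma>0$ and $|\nu|<1$. There is a number $\gamma^*(\nu)$ with the following properties. If $\gamma L>\gamma^*(\nu)$, the method has a cycle on an objective in $F(0,L)$ defined on some $R^n$. If $\gamma L<\gamma^*(\nu)$, it has a stop function (13) and satisfies (31c) on all of $F(0,L)$.

Proof: The matrix $A$ has eigenvalues $1$ and $\nu$, and $b=\gamma/(1-\nu)>0$. Thus (5) holds. For fixed $\nu$, the existence of a cycle depends only on $\gamma L$ and persists when $L$ increases. Let $\gamma^*(\nu)$ be the infimum of the values of $\gamma L$ for which a cycle exists. If $\gamma L<\gamma^*(\nu)$, apply (12) and (31) with a slightly larger constant in place of $L$. Q.E.D.

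## V. AN ALGORITHM WHICH CONVERGES ONLY IN FINITE DIMENSION

We now show that $\lambda=1$ cannot be allowed in (iii) and (iv), even when the algorithm converges on all of $F(\mu,L)$ in every $R^n$. Let $0\le\mu<L$. For $f\in F(\mu,L)$, the map

$$W(y)=\frac{2\nabla f(y)-(L+\mu)y}{L-\mu}$$

is nonexpansive.

(34) **Algorithm:** Suppose that a state $(x,x+v)$ is given. For $j=0,\dots,5$, write

$$W_j(y)=W(x+20jv+y)-W(x+20jv).$$

Step 1: Compute $u=W_1(v)$ and $w=W_2(v)$.

Step 2: Compute

$$t_1=\tfrac13\big(u+W_0(u)+W_0(-u)\big),\qquad t_2=\tfrac13\big(v+W_0(-v)+\tfrac15(3u+4w)\big),\qquad t_3=\tfrac15(3u-4w).$$

Step 3: Replace $v$ by $\frac18\big(w+3W_3(t_1)+3W_4(t_2)+W_5(t_3)\big)$ and $x$ by $x-\nabla f(x)/L$. Go to step 1.

This is an algorithm of the form (3), with $s=2$ and $p=14$. On $\mu x^2/2$ we have $W=-I$, and one iteration maps $(x,v)$ to $((1-\mu/L)x,-v/10)$. For $\mu=0$ we also have $z=x$ and $\sum_jb_j=1/L$. Hence (5) holds.

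(35) **Lemma:** If $W$ is nonexpansive, then $\|v_{k+1}\|\le\|v_k\|$. Suppose that $x$ is constant and $\|v_k\|=r>0$ over an interval of iterations. Then $\|v_k-v_l\|\ge3r/5$ for all distinct $k,l$ in that interval.

Proof: Since $\|W_j(y)\|\le\|y\|$, we have $\|u_k\|,\|w_k\|\le\|v_k\|$. By the parallelogram law,

$$8\|v_{k+1}\|\le\|w_k\|+3\|u_k\|+2\|v_k\|+\tfrac15\big(\|3u_k+4w_k\|+\|3u_k-4w_k\|\big)\le8\|v_k\|.$$

If both ends equal $8r$, then $u_k$ and $w_k$ are orthogonal and have norm $r$. Equality in the triangle inequalities then gives

$$v_{k+1}=w_k,\qquad W_0(u_k)=W_0(-u_k)=u_k,\qquad W_0(-v_k)=v_k=\tfrac15(3u_k+4v_{k+1}).$$

When $x$ is constant, $W_0$ is the same nonexpansive map at every iteration. Comparing its value at $u_l$ with its values at $-u_k$ and $-v_k$, we obtain $\langle u_k,u_l\rangle\ge0$ and $\langle v_k,u_l\rangle\ge0$. The first of these gives

$$4\langle v_{k+1},u_l\rangle\le5\langle v_k,u_l\rangle.$$

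Since $\langle v_{l+1},u_l\rangle=0$, it follows that $\langle v_k,u_l\rangle\le0$ for all $k>l$. But $\langle v_l,u_l\rangle=3r^2/5$ and $\|u_l\|=r$, which proves the separation. Q.E.D.

(36) **Theorem:** Let $0\le\mu<L$. Algorithm (34) has the following properties.

(a) It has no cycle on any function in $F(\mu,L)$. If $f\in F(\mu,L)$ is defined on $R^n$ and has a minimizer, every run converges to a desirable state.

(b) There are an $f\in F(\mu,L)$ on $\ell^2$, minimized at $0$, and a run with $x_k=0$, $\|v_k\|=1$ and $f(v_k)-f(0)=L/2$ for all $k$. Estimate (15) holds with no single constant on $F(\mu,L)$, even among finite dimensional problems.

(c) For every $L'>L$, it has a cycle on an objective in $F(\mu,L')$ defined on some $R^n$. The least such $n$ tends to infinity as $L'\downarrow L$.

Proof: (a) The points $x_k$ follow the gradient method with step $1/L$. On a periodic run, $x_k$ is therefore a fixed minimizer. By (35), $\|v_k\|$ is constant, and the separation contradicts periodicity unless $v_k=0$.

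For a general run in $R^n$, $x_k$ converges to a minimizer $x^*$ and $\|v_k\|$ decreases to some $r$. Let $\bar v$ be an accumulation point of $v_k$. By continuity, the run from $(x^*,x^*+\bar v)$ has $\|v\|=r$ at all times. If $r>0$, lemma (35) gives an infinite separated subset of a sphere in $R^n$, which is impossible.

(b) Let $u_0,u_1,\dots$ be the standard basis of $\ell^2$, and put

$$v_k=\frac35\sum_{t\ge0}\Big(\frac45\Big)^tu_{k+t}.$$

Then $\langle v_k,v_l\rangle=(4/5)^{|k-l|}$, $u_k\perp v_{k+1}$ and $v_k=(3u_k+4v_{k+1})/5$. The points $0$ and $20jv_k$, for $1\le j\le5$ and $k\ge0$, are at mutual distance greater than $12$. We prescribe a function $\psi$ and its gradient on the closed unit balls about these points.

On the ball about $0$, let $\psi(y)=\frac12\sum_ly_l|y_l|$, with gradient $(|y_l|)_l$. On the ball about $20jv_k$, let

$$\psi(20jv_k+y)=\tfrac12\langle y,O_{jk}y\rangle,$$

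where $O_{jk}$ is an orthogonal reflection. We choose $O_{1k}$ to map $v_k$ to $u_k$. We choose $O_{2k},\dots,O_{5k}$ to map the unit vectors $v_k$, $u_k$, $v_k$ and $(3u_k-4v_{k+1})/5$, respectively, to $v_{k+1}$.

We verify (11) with $\sigma=\ell=1$. Within one ball, the data come from a function in $F(-1,1)$. Points in different balls are at a distance $d\ge10$, while $|\psi|\le1/2$ and $\|\nabla\psi\|\le1$. For these points the left side of (11) is at least $d^2/4-d-2>0$.

By lemma (10), $\psi$ extends to a function in $F(-1,1)$. Then

$$f=\frac{L+\mu}4\|\cdot\|^2+\frac{L-\mu}2\psi$$

belongs to $F(\mu,L)$, with $\nabla f(0)=0$ and $W=\nabla\psi$. Substitution in (34) shows that the state $(0,v_k)$ is followed by $(0,v_{k+1})$. Also, $f(v_k)=L/2$ and $e_k=E_k=1$.

Any finite part of this run is reproduced when $f$ is restricted to the span of the points and gradients which occur in it. Hence (15) cannot hold uniformly over finite dimensional spaces.

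(c) If there were no such cycle, theorem (12), with $L'$ in place of $L$, would contradict (b).

Now suppose that cycles exist in one space $R^n$ for a sequence $L'\downarrow L$. When $L'<2L$, the point $x$ is a fixed minimizer along each cycle. By translation, scaling and a shift of time, we may take $x=0$ and $\|v_0\|=\max_k\|v_k\|=1$.

The maps $W$ vanish at $0$, and their Lipschitz constants are at most $(2L'-L-\mu)/(L-\mu)$, which tends to $1$. By the Arzelà–Ascoli theorem, a subsequence yields a nonexpansive $W$ and an orbit $(v_k)_{k\le0}$ with $\|v_k\|\le1=\|v_0\|$. By (35), all these norms equal one and the orbit is separated. This is impossible in $R^n$. Q.E.D.

(37) **Remark:** On the closed class, failure without cycles can also occur in dimension one. Take states $(x,x+v,x+w)$, and update $x$ as in (34). Rotate the pair $(v,w)$ through the angle $\arccos(3/5)$, and then apply $(I+W_0)/2$ to each of its members. The quantity $\|v\|^2+\|w\|^2$ does not increase, and it is conserved only if the result is the rotated pair itself. The angle is an irrational multiple of $\pi$, so there is no cycle. Assumption (5) holds, but on $Lx^2/2$ the pair rotates forever.

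## CONCLUSION

For explicit fixed-step algorithms satisfying (5), cycles are the only obstruction to convergence on the classes $F^\circ$. When there are none, one form of stop function serves for all these algorithms and gives estimates independent of the dimension. At the critical Lipschitz constant the alternative can fail, and the finite and infinite dimensional theories can differ.

Our constants come from compactness arguments, so we have no explicit bound on the length of a cycle or on the horizon $N$ in (13). The proofs also use the linearity of algorithm (3) in an essential way. They do not cover line searches or adaptive step sizes.
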